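# The Price of Continuity in Regularized Wavelet Approximations

Claude

*Autonomous unpublished manuscript*

For equispaced data, penalized wavelet estimators such as soft thresholding and SCAD are continuous in the observations and mimic an oracle up to a logarithmic factor. We show that these two properties can become incompatible when observations are missing. The setting is regression with Gaussian noise of variance $\sigma^2$ on part of a dyadic grid of $N$ points. The wavelet is orthonormal, compactly supported, and of finite quadratic variation. Each coefficient may have its own nondecreasing concave penalty, chosen with knowledge of the design. For $m\le N/2$ and $k$ between a constant and a small multiple of $m$, we delete at most $m$ points so that every global minimizer with a continuous fit has total squared error at least of order $\sigma^2k^{2/3}m^{1/3}$. This occurs at a signal bounded by $\sigma$ with at most $k$ nonzero coefficients. The bound holds with probability at least $1/2$, simultaneously along any increasing family of such penalties. It loses only a factor $m^{o(1)}$ if jumps of size $o(\sigma\sqrt{\log m})$ are allowed. Over these signals, weighted $L_1$ penalties attain the bound on every design, up to a factor of order $\log^3N$ in general and up to a constant when $m\asymp N$. For the Haar wavelet, the exponent $1/3$ of $N$ is also attained for unbounded signals.

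KEY WORDS: Concave penalties; Irregular designs; Lower bounds; Missing data; Oracle inequalities; Stability; Wavelets.

## 1. INTRODUCTION

Wavelet thresholding was developed for data on a complete dyadic grid (Donoho and Johnstone 1994). Antoniadis and Fan (2001) carried it to irregular designs by viewing such a design as a grid with missing points. Let $f$ be the vector of values of a regression function on $\{0,1/N,\dots,(N-1)/N\}$, where $N=2^J\ge4$, and let $\theta=Wf$ be its orthogonal wavelet transform. If $f$ is observed on a set $T$ of $n$ grid points, then

$$Y=A\theta+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n),\tag{1.1}$$

where $A$ consists of the rows of $W^T$ indexed by $T$. The regularized wavelet estimator $\hat\theta$ minimizes

$$2^{-1}\|Y-A\theta\|^2+\sum_{i=1}^Np_i(|\theta_i|).\tag{1.2}$$

When $n=N$, Antoniadis and Fan determined which penalties give continuous thresholding rules. For a broad class of concave penalties, they also proved the oracle inequality

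$$E\|A\hat\theta-A\theta\|^2\le\Lambda\Big\{\sigma^2+\sum_i\min(\theta_i^2,\sigma^2)\Big\}\tag{1.3}$$

with $\Lambda$ of order $\log n$. The $L_1$ and SCAD penalties have both properties, so continuity costs nothing in order of magnitude. It has since become a standard requirement on a penalty (Fan and Li 2001).

We ask how much of this survives when $n<N$. Each property can be kept separately. The $L_1$ fit is continuous on every design, and a global SCAD minimizer satisfies (1.3) with $\Lambda=O(\log N)$ on every design (She 2016).

Our main result is that no choice of concave penalties keeps both. After deletion of at most $m$ suitably placed points, continuity forces $\Lambda\ge cm^{1/3}$. The logarithmic oracle inequality is therefore lost as soon as $m/\log^3N\to\infty$. If one percent of the grid is missing, the mean squared error at a bounded signal with a fixed number of nonzero coefficients can be of order $n^{-2/3}$ instead of $n^{-1}\log n$. This is the minimax rate for the whole class of functions of bounded variation (Mammen and van de Geer 1997). Matching upper bounds for bounded signals show that the exponent is correct.

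The closest earlier result is that of Zhang, Wainwright, and Jordan (2017). They constructed a matrix for which every additive, symmetric, nondecreasing penalty has a poor *local* minimizer. For convex penalties, their bound applies to global minimizers. Examples for the Lasso were given by Candès and Plan (2009) and Dalalyan, Hebiri, and Lederer (2017). From this work we borrow two ideas: hiding a signal in a combination of nearly dependent columns, and replicating the construction so that reweighting cannot help.

Our result goes further in two respects. First, it concerns *global* minimizers of possibly nonconvex criteria, and it bounds their error in terms of the size of their jumps. Second, the matrix cannot be chosen freely. We may only delete rows of a prescribed wavelet matrix, and the signal must be hidden from all $N$ columns at once. For upper bounds for $L_1$-penalized wavelet fits on irregular designs over smoothness classes, see Haris, Simon, and Shojaie (2018).

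Section 2 describes the estimators and gives deterministic bounds on their error. Section 3 constructs the design and states the lower bound. Section 4 gives the upper bounds, and Section 5 discusses procedures that are not covered. The proofs are in the appendixes.

## 2. REGULARIZED WAVELET ESTIMATORS

Throughout, $c$ and $C$ denote positive constants that depend only on the wavelet. The Euclidean distance from $y$ to a set $D$ is $d(y,D)$.

### 2.1 The Wavelet Matrix

Let $\phi$ and $\psi$ be the real scaling function and wavelet of an orthonormal multiresolution analysis, with filters supported on $\{0,\dots,L\}$. We assume that $\psi$ has finite quadratic variation:

$$\sup_{x_0<x_1<\cdots}\ \sum_r|\psi(x_{r+1})-\psi(x_r)|^2<\infty.\tag{2.1}$$

This holds for the Haar wavelet. It also holds if $\psi$ is Hölder continuous of order $1/2$, as are all the other Daubechies wavelets (Daubechies 1992, chap. 7).

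We identify $[0,1)$ with a circle and take $W$ to be the periodized discrete transform. The columns of $W^T$ are $w_i=w_{jl}$, with level $0\le j<J$ and location $0\le l<2^j$, together with the constant column, which we count in level 0. The *width* of a column is $n_i=2^{J-j}$. Let $v_{jl}$ be the corresponding scaling vectors. For a function $z$ on the grid, let $\|z\|_*$ be $\|z\|_\infty$ plus the square root of its quadratic variation. Then $\|zz'\|_*\le\|z\|_*\|z'\|_*$. We use three facts.

**(W1)** The vectors $w_{jl}$ and $v_{jl}$ vanish outside the arc $[l2^{-j},(l+L)2^{-j})$. A point lies in the arcs of at most $L+1$ columns of each level.

**(W2)** For $j\ge1$, the columns of level below $j$ span the same space as the orthonormal vectors $v_{jl}$. Hence their restrictions to $a$ consecutive dyadic intervals of length $2^{-j}$ span a space of dimension at most $a+L-1$.

**(W3)** The rescaled columns $u_i=\sqrt{n_i}\,w_i$ satisfy $\|u_i\|_*\le C$.

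The first two follow from the refinement equations. The third follows from (2.1), because $u_{jl}$ is the periodization of $t\mapsto\int\psi\{2^j(t+x/N)-l\}\phi(x)\,dx$.

The column $A_i$ of $A$ is the restriction of $w_i$ to $T$. We discard zero columns and put $a_i=A_i/\|A_i\|$.

### 2.2 Penalty Functions and Continuity

A penalty $p=(p_i)$ is *admissible* if every $p_i$ is nondecreasing and concave on $[0,\infty)$, with $p_i(0)=0$. This includes the $L_1$, SCAD, transformed $L_1$, hard-thresholding, and $L_q$ ($0\le q<1$) penalties. The functions $p_i$ may all differ, and they may depend on the design, the noise level, and the sparsity. Any of them may be zero. Any column may also be omitted from the model, which we code as $p_i=\infty$ on $(0,\infty)$.

Let $\mathcal M(y)$ be the set of fitted vectors $A\hat\theta$ of the global minimizers of (1.2) at $Y=y$. It is nonempty; see Appendix A. The *gap* of $p$ is the supremum of

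$$\inf\{\|\nu_1-\nu_2\|:\nu_1\in\mathcal M_1,\ \nu_2\in\mathcal M_2\}$$

over all $y$ and all partitions of $\mathcal M(y)$ into two nonempty sets $\mathcal M_1,\mathcal M_2$. It is zero if the fit is always unique. On a complete grid, the $L_0$ penalty with threshold $\lambda$ has gap $\lambda$.

The gap never exceeds the largest jump of the fit. Indeed, adding two optimality inequalities gives $\langle y'-y,\nu'-\nu\rangle\ge0$ for $\nu\in\mathcal M(y)$ and $\nu'\in\mathcal M(y')$. If $x$ is the difference of two elements of $\mathcal M(y)$, then every selection $\hat\mu(\cdot)\in\mathcal M(\cdot)$ therefore satisfies

$$\|\hat\mu(y+tx)-\hat\mu(y-tx)\|\ge\|x\|\qquad\text{for all }t>0.$$

In particular, *a penalty that admits a continuous fit has gap zero.*

We do not require the criterion (1.2) to be convex. That would be restrictive when $A^TA$ is singular (Selesnick and Bayram 2016). For the relation between continuity and convexity in general proximal problems, see Gribonval and Nikolova (2020).

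### 2.3 Characterization of the Dead Zone

The multivariate counterpart of a thresholding interval is the *dead zone*

$$D=\{y\in\mathbb R^n:0\in\mathcal M(y)\}.$$

Put $\tilde p_i(x)=p_i(x/\|A_i\|)$. As in Zhang and Zhang (2012), the threshold of the $i$th column is

$$\tau_i=\inf_{x>0}\{x/2+\tilde p_i(x)/x\}.$$

The following theorem holds for any matrix $A$.

**Theorem 1.** Let $p$ be admissible.

1. The set $D$ is closed and convex and contains 0. Every $g\in D$ satisfies $|\langle g,a_i\rangle|\le\tau_i$ for all $i$.
2. For all $\mu,\varepsilon\in\mathbb R^n$ and $\hat\mu\in\mathcal M(\mu+\varepsilon)$,
$$\|\hat\mu-\mu\|^2\ge\max\big\{d^2(\varepsilon,D),\ \|\mu\|^2-d^2(2\mu+\varepsilon,D)\big\}.$$
3. Suppose that the gap is at most $\Delta<\infty$ and that $g_0\in D$. Then $g\in D$ whenever, for each $i$, either
$$\langle g,a_i\rangle=\langle g_0,a_i\rangle\qquad\text{or}\qquad|\langle g,a_i\rangle|<\tau_i-2\Delta.$$

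Result 2 says that an accurate estimator needs a dead zone close to the noise and far from noise plus signal. For seminorm penalties, its first term is the noise barrier of Bellec (2018). Result 3 is the only place where stability is used. It says that an estimator with a small gap can leave its dead zone only through an individual column that is near its threshold. Such an estimator misses a signal that is visible only to several columns acting together.

## 3. LOWER BOUNDS FOR NONUNIFORM DESIGNS

### 3.1 An Example With the Haar Wavelet

Consider a dyadic cell of $s$ grid points, where $s\ge16$ is a power of 4. Let $h_1$ and $h_2$ be the Haar functions of the cell and of its left half, scaled to take the values $\pm1$. On the four quarters of the cell, $h_1-h_2$ equals $0,2,-1,-1$. Keep the first quarter intact, and keep only every $\sqrt s$th point of the other three.

On this design, $h_1-h_2$ has squared norm $3\sqrt s/2$, so it is easy to detect when $\sigma=1$. Yet its inner product with every normalized column is at most 2 in absolute value. The columns $h_1$ and $h_2$ have most of their mass in the first quarter, where the signal vanishes. Every other column is either orthogonal to the signal or supported on one design point.

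With $m$ deletions we can create about $m/s$ such cells. Theorem 1 suggests that a continuous estimator must either fit noise in most of them, at a cost of order $m/s$, or overlook $k$ signals, at a cost of order $k\sqrt s$. These costs balance at $k^{2/3}m^{1/3}$. We now give a construction that works for a general wavelet.

### 3.2 Thinned Designs

Put $k_0=3L+2$, and let $\psi_{jl}(x)=2^{j/2}\psi(2^jx-l)$ for $j,l\in\mathbb Z$. These functions form an orthonormal basis of $L_2(\mathbb R)$. Since $\int\phi\ne0=\int\psi$, infinitely many of the coefficients $\langle\phi,\psi_{jl}\rangle$ are nonzero, and all of these have $j<0$. Fix $k_0$ such wavelets. Then fix an integer $q$ so large that their levels exceed $-q$, and that their intervals $[l2^{-j},(l+L)2^{-j}]$, as well as $[-1,L+1]$, lie in $[-2^{q-1}+1,\,2^{q-1}-1]$.

Let $s=2^{J-j_0}$ be a power of 4, and call the dyadic intervals of length $2^{-j_0}$ *cells*. Let $\Gamma$ be the lattice formed by every $\sqrt s$th grid point, starting at 0. In a cell $Q$, use the local coordinate with origin at the midpoint and unit $2^{-j_0-q}$, so that $Q=[-2^{q-1},2^{q-1})$. Let $\zeta\le1/2$ be a small power of $1/2$. To *thin* the cell, we proceed as follows.

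- Keep all grid points in the core $[0,L)$.
- Delete all grid points in the four margins $[-\zeta,0)$, $[L,L+\zeta)$, $[-2^{q-1},-2^{q-1}+\zeta)$, and $[2^{q-1}-\zeta,2^{q-1})$.
- In the rest of $Q$, keep only the points of $\Gamma$. Call this set $S_Q$.

We thin every $\rho$th cell and leave the others complete. Here $\rho$ is a power of 2 with $2L+1\le\rho\le N/s$. There are $M=N/(\rho s)$ thinned cells, and at most $N/\rho$ points are deleted.

**Lemma 1.** There are constants $\zeta$, $s_0$, and $C_1\ge1$, depending only on the wavelet, such that the following holds for $s\ge s_0$. Every thinned cell $Q$ supports a vector $f_Q$ with at most $k_0$ nonzero wavelet coefficients and $\|f_Q\|_\infty\le C_1$, whose restriction $\mu_Q$ to the design has these properties:

1. It is supported on $S_Q$, and $\sqrt s/2\le\|\mu_Q\|^2\le2\sqrt s$.
2. It is orthogonal to every $A_i$ of level below $j_0$.
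3. It satisfies $|\langle\mu_Q,a_i\rangle|\le C_1$ for every $i$.

### 3.3 Risks of Stable Estimators

Let $\mathcal F_k$ be the set of signals with $\|f\|_\infty\le\sigma$ and at most $k$ nonzero wavelet coefficients. A family of penalties $(p^\lambda)$, indexed by any set of real numbers, is *increasing* if $p_i^\lambda(x)$ is nondecreasing in $\lambda$ for all $i$ and $x$.

**Theorem 2.** Let the wavelet be as in Section 2.1. There are constants $c,C>0$ such that, for $m\le N/2$ and $k_0\le k\le cm$, some design with at most $m$ missing points has the following property. Let $(p^\lambda)$ be any nonrandom increasing family of admissible penalties whose gaps are at most $\Delta$, where $\Delta^2\le c\sigma^2\log m$. Then there is an $f\in\mathcal F_k$ for which, with probability at least $1/2$,

$$\|A\hat\theta_\lambda-A\theta\|^2\ \ge\ c\,\sigma^2k^{2/3}m^{1/3}\exp(-C\Delta^2/\sigma^2)\tag{3.1}$$

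simultaneously for all $\lambda$ and all global minimizers $\hat\theta_\lambda$.

Because (3.1) is simultaneous in $\lambda$, it covers every data-driven choice of the regularization parameter within the family. This includes the SURE and cross-validation criteria raised in the discussion of Antoniadis and Fan (2001). The design is also regular on a macroscopic scale. It has period $1/M$, and $M\to\infty$ as $m\to\infty$, so its empirical distribution tends to the uniform distribution.

Take $k=k_0$ and a single penalty. The braces in (1.3) are then at most $(k_0+1)\sigma^2$, which gives the following.

**Corollary 1.** For $C\le m\le N/2$, there is a design with at most $m$ missing points on which every admissible penalty satisfying (1.3) obeys the following.

1. If the fit is continuous, then $\Lambda\ge cm^{1/3}$.
2. If $\Lambda\le m^{1/4}$, then the gap is at least $c\sigma\sqrt{\log m}$.

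Result 2 applies to SCAD. She (2016, thm. 4) showed that if $A$ has operator norm at most 1 and the threshold is a large enough multiple of $\sigma\sqrt{\log(eN)}$, then a global SCAD minimizer has risk at most a constant times

$$\inf_{\theta'}\big\{\|A\theta'-A\theta\|^2+\sigma^2\|\theta'\|_0\log(eN)\big\}+\sigma^2.$$

This gives (1.3) with $\Lambda=O(\log N)$. On our design with $m\asymp N$, SCAD must therefore have jumps at least of order $\sigma\sqrt{\log N}$. This is the size of the hard-thresholding jump that SCAD was introduced to remove.

## 4. PERFORMANCE OF WEIGHTED $L_1$ PENALTIES

The penalties $p_i(x)=\lambda_ix$ are admissible. Their fit is continuous, because it is the proximal map of a convex function. They attain the lower bound.

**Theorem 3.** Let the wavelet be as in Section 2.1, let $k\ge1$, and consider any design with $n$ observed and $m=N-n$ missing points.

1. Put $\ell=\log(eN/n)$ and $\lambda_i=\sigma(n\ell/k)^{1/3}n_i^{-1/2}$. Then
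$$\sup_{f\in\mathcal F_k}E\|A\hat\theta-A\theta\|^2\le C\sigma^2k^{2/3}(n\ell)^{1/3}.$$
With the weights for $k=1$, (1.3) holds with $\Lambda=C(n\ell)^{1/3}$ for every $f$ with $\|f\|_\infty\le\sigma$.
2. There are weights, depending on the design, $k$, and $\sigma$, for which
$$\sup_{f\in\mathcal F_k}E\|A\hat\theta-A\theta\|^2\le C\sigma^2(k+k^{2/3}m^{1/3})\log^3N.$$

Result 1 is a slow-rate bound of a familiar type, arranged so that no logarithm appears when $n\asymp N$. With Theorem 2, it gives the exact order for $k_0\le k\le cN$:

$$\max_{T:\,n\ge N/2}\ \inf_{p}\ \sup_{f\in\mathcal F_k}\ n^{-1}E\|A\hat\theta-A\theta\|^2\ \asymp\ \sigma^2(k/N)^{2/3}.\tag{4.1}$$

The infimum is over admissible penalties with a continuous fit. Thus, subject to continuity, nonconvexity improves the worst case by at most a constant. Result 2 shows that the dependence on $k$ and $m$ in Theorem 2 is correct, up to logarithms, for smaller $m$ as well.

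For the Haar wavelet, the restriction on the amplitude can be removed. The estimator is the original $L_1$ estimator of Antoniadis and Fan (2001, eq. 2.3), with a suitable number of unpenalized levels.

**Theorem 4.** For the Haar wavelet, let $s$ be the largest power of 2 not exceeding $(N/\log N)^{2/3}$. Put $\lambda_i=2\sigma\sqrt{2\log N}$ if $n_i\le s$, and $\lambda_i=0$ otherwise. Then (1.3) holds on every design and for every signal, with

$$\Lambda=CN^{1/3}(\log N)^{2/3}.$$

## 5. OTHER APPROACHES

Theorem 2 concerns global minimizers of (1.2). It does not apply to the interpolation and one-step procedures NRSI and ROSE, or to weights computed from a pilot estimate. Nor does it cover nonadditive or nonconcave penalties. Continuity alone is not an obstacle: exponential screening is smooth in the data and has total risk $O(\sigma^2k\log N)$ over $\mathcal F_k$ on every design (Rigollet and Tsybakov 2011).

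Two questions remain open. We have not shown that the dependence on $\Delta$ in (3.1) is sharp. We also do not know whether Theorem 4 extends to smoother wavelets, for which unbounded signals might force an exponent larger than $1/3$.

## APPENDIX A: PROOF OF THEOREM 1

Put

$$P(\nu)=\inf\Big\{\sum_i\tilde p_i(|x_i|):\sum_ix_ia_i=\nu\Big\},\qquad F(\nu)=\|\nu\|^2/2+P(\nu).$$

Suppose that a representation of finite cost uses linearly dependent columns, and move along a null vector supported on them. On the closed interval of steps where no coordinate changes sign, the cost is concave and nonnegative. It is therefore minimized at a finite endpoint, where a coordinate vanishes.

Thus only the finitely many linearly independent supports need be considered. It follows that $P$ is lower semicontinuous and is attained when finite. Hence $\mathcal M(y)$, the set of maximizers of $\langle y,\nu\rangle-F(\nu)$, is nonempty and has a closed graph. Comparison with $\nu=0$ gives

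$$F(\nu)\le\langle y,\nu\rangle\qquad\text{for }\nu\in\mathcal M(y),\tag{A.1}$$

so that $\|\nu\|\le2\|y\|$. Also,

$$D=\{g:\langle g,\nu\rangle\le F(\nu)\text{ for all }\nu\}.\tag{A.2}$$

*Result 1.* This follows from (A.2), with $\nu=\pm xa_i$ for the last assertion.

*Result 2.* Put $y=\mu+\varepsilon$. Admissibility makes $P$ subadditive. Comparing $\hat\mu$ with $\hat\mu+\nu$ therefore gives

$$\|y-\hat\mu\|^2/2\le\|y-\hat\mu-\nu\|^2/2+P(\nu)\qquad\text{for all }\nu.$$

Hence $y-\hat\mu\in D$, and $\|\hat\mu-\mu\|\ge d(\varepsilon,D)$.

Next, let $g\in D$ and $x=g-y$. By (A.1) and (A.2), $\langle x,\hat\mu\rangle\le0$. Thus

$$\|\hat\mu-\mu\|^2+\|\mu-x\|^2-\|\mu\|^2=\|\hat\mu+x-\mu\|^2-2\langle x,\hat\mu\rangle\ge0.$$

Since $\mu-x=2\mu+\varepsilon-g$, the second bound follows.

*Result 3.* Call $i$ *slack* if $|\langle g,a_i\rangle|<\tau_i-2\Delta$. Choose $\Delta'>\Delta$ such that these strict inequalities still hold with $\Delta'$. We claim that, for $0\le t<1$, the set $\mathcal M(tg)$ contains no $\nu$ with $0<\|\nu\|\le\Delta'$.

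Suppose that it contains such a $\nu$, with optimal representation $\sum x_ia_i$, and put $y=tg$. For $x_i\ne0$, put $\gamma_i=\operatorname{sgn}(x_i)\langle y-\nu,a_i\rangle$. By optimality in the $i$th coordinate, the right derivative of $\tilde p_i$ at $|x_i|$ is at least $\gamma_i$, and the left derivative is at most $\gamma_i$. By concavity, both equal $\gamma_i$, and

$$\tilde p_i(x)\le b_i+\gamma_ix\quad(x\ge0),\qquad b_i=\tilde p_i(|x_i|)-\gamma_i|x_i|\ge0.$$

Summing over the support and using (A.1), we obtain

$$\sum b_i=P(\nu)-\langle y-\nu,\nu\rangle\le\|\nu\|^2/2.$$

Every $i$ in the support therefore satisfies

$$\tau_i\le\gamma_i+\sqrt{2b_i}\le|\langle y,a_i\rangle|+2\|\nu\|\le|\langle g,a_i\rangle|+2\Delta',$$

and so is not slack. Consequently $\langle y,\nu\rangle=t\langle g_0,\nu\rangle\le tF(\nu)<F(\nu)$. This contradicts (A.1) and proves the claim.

Let $t^*=\max\{t\in[0,1]:tg\in D\}$, and suppose that $t^*<1$. For $t^*<t<1$, the elements of $\mathcal M(tg)$ are nonzero, so their norms exceed $\Delta'$. Letting $t\downarrow t^*$ shows that $\mathcal M(t^*g)$ has a nonzero element. By the claim, $\mathcal M(t^*g)$ then splits into $\{0\}$ and a nonempty set at distance at least $\Delta'>\Delta$. This contradicts the bound on the gap, so $g\in D$. ∎

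## APPENDIX B: PROOF OF LEMMA 1

We use a quadrature bound. If $z$ is supported on an arc with at most $\kappa\sqrt s$ grid points, then

$$\Big|\sum_{t\in\Gamma}z(t)-s^{-1/2}\sum_{t}z(t)\Big|\le\sqrt{\kappa+2}\,\|z\|_*,\tag{B.1}$$

where the second sum is over the whole grid. To see this, divide the grid into runs of $\sqrt s$ points, each beginning at a point of $\Gamma$. At most $\kappa+2$ runs meet the arc, and the error on each is at most the oscillation of $z$ there. Now apply the Cauchy–Schwarz inequality.

Read in the local coordinate of $Q$, the $k_0$ wavelets fixed in Section 3.2 are members of the wavelet basis, with levels strictly between $j_0$ and $j_0+q$. Let $E_Q$ index the corresponding columns. Likewise, $\phi$ gives a unit scaling vector $v_Q$ of level $j_0+q$, supported on the core. For $i\in E_Q$, the inner product $\langle w_i,v_Q\rangle$ is one of the fixed nonzero numbers $\langle\psi_{jl},\phi\rangle$. The core is fully observed, so

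$$\|A_i\|\ge|\langle w_i,v_Q\rangle|\ge c,\qquad i\in E_Q.\tag{B.2}$$

We seek $f_Q=\sqrt s\sum_{i\in E_Q}c_iw_i$ that vanishes on $[-1,L+1)$ and satisfies result 2. By (W2), these requirements impose at most $2L+1$ and $L$ independent linear conditions, respectively. Since $k_0=3L+2$, there is a solution with $\sum c_i^2=1$. It has $\|f_Q\|^2=s$ and, by (W3), $\|f_Q\|_*\le C$.

The support of $f_Q$ avoids the core and lies at least half a unit from every margin. Thus $\mu_Q$ is supported on $S_Q$, and sums of multiples of $f_Q$ over $T$ equal their sums over $\Gamma$. Applying (B.1) to $f_Q^2$ gives $|\,\|\mu_Q\|^2-\sqrt s\,|\le Cs^{1/4}$. This proves result 1 for large $s$.

For result 3, first let $i\in E_Q$. Then $|\langle\mu_Q,A_i\rangle|\le\sqrt s\,\|f_Q\|_\infty\|w_i\|_\infty\le C$, and (B.2) applies.

Now let $i\notin E_Q$. We may assume that its level is at least $j_0$ and that its arc meets the support of $f_Q$. Put $\kappa_i=n_i/\sqrt s$, and let $\kappa_0\ge1$ be a large constant. If $\kappa_i\le\kappa_0$, the arc contains at most $L\kappa_0+1$ lattice points, so

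$$|\langle\mu_Q,a_i\rangle|\le\|f_Q\|_\infty\sqrt{L\kappa_0+1}.$$

If $\kappa_i>\kappa_0$, we use the identities $\langle f_Q,u_i\rangle=0$ and $\|u_i\|^2=n_i$ on the whole grid. By (B.1),

$$\Big|\sum_{t\in T}f_Q(t)u_i(t)\Big|\le C\sqrt{\kappa_i},\qquad\sum_{t\in\Gamma}u_i(t)^2\ge\kappa_i-C\sqrt{\kappa_i}.\tag{B.3}$$

The only lattice points missing from $T$ are in margins, and the arc meets no thinned cell other than $Q$. If it meets a margin, its length is at least half a unit. It has $L\kappa_i$ lattice points, so a unit has at most $2L\kappa_i$. For large $s$, the four margins then contain at most $8L\zeta\kappa_i$ lattice points. By (W3),

$$\sum_{t\in T}u_i(t)^2\ge\kappa_i-C\sqrt{\kappa_i}-C\zeta\kappa_i,$$

with $C$ independent of $\zeta$ and $\kappa_0$. Choose $\zeta$ small and $\kappa_0$ large so that the right side is at least $\kappa_i/2$. The first bound in (B.3) then gives $|\langle\mu_Q,a_i\rangle|\le C$. ∎

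## APPENDIX C: PROOF OF THEOREM 2

By rescaling, we take $\sigma=1$ in this and the remaining appendixes.

*Step 1: The design.* Let $r=\lfloor k/k_0\rfloor$. Let $\rho$ be the smallest power of 2 with $\rho\ge(2L+1)N/m$, and let $s$ be the largest power of 4 with $2rs^{3/2}\le N/\rho$. If the constant in $k\le cm$ is small enough, then $s$ exceeds any prescribed constant. The design of Section 3.2 has at most $m$ missing points. With $R=r\sqrt s$,

$$M\ge2R,\qquad R\ge ck^{2/3}m^{1/3}.\tag{C.1}$$

Say that a column is *attached* to a thinned cell $Q$ if its level is at least $j_0$ and it does not vanish on $S_Q$. Such a column is supported within $L$ cells of $Q$. These neighborhoods of the thinned cells are disjoint.

Put $j_1=j_0+q+\lceil\log_2(L/\zeta)\rceil$. The arc of a column of level at least $j_1$ is too short to cross a margin. If such a column is attached to $Q$, then $A_i$ is supported on $S_Q$.

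Let $U_Q$ be spanned by the vectors $A_i1_{S_Q}$ of all levels below $j_1$. Let $V_Q$ be spanned by $U_Q$ and the attached columns of level below $j_1$. By (W1) and (W2), $\dim V_Q\le C_2$ for a constant $C_2$. The spaces $V_Q$ are mutually orthogonal. Write $\Pi_Q$ for the projection onto $V_Q$, and $B_Q$ for the projection onto the vectors that are supported on $S_Q$ and orthogonal to $U_Q$.

With $Z\sim N(0,1)$, set

$$\alpha=\frac1{C_1},\qquad\beta=\frac\alpha{20},\qquad\tau_*=\max\Big\{\frac{4(1+\Delta)}\beta,\ 160\sqrt{C_2+1}\Big\},\qquad\eta=\min\{\beta^2,\,E(|Z|-\tau_*)_+^2\}.$$

Since $E(|Z|-\tau_*)_+^2\ge\Pr(\tau_*+1\le Z\le\tau_*+2)$, we have $\eta\ge ce^{-C\Delta^2}$. By (C.1), $\eta R\ge25$ if the constant $c$ in the theorem is small enough. It suffices to bound all the squared errors below by $\eta R/4$.

*Step 2: Small penalties.* By (A.2), the dead zones $D_\lambda$ increase with $\lambda$. Call $\lambda$ *small* if $Ed^2(\varepsilon,D_\lambda)>\eta R$, and *large* otherwise.

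If there are small values, let $X$ be the infimum of $d(\varepsilon,D_\lambda)$ over them. It is a monotone limit dominated by $\|\varepsilon\|$, so $EX^2\ge\eta R$. It is also 1-Lipschitz in $\varepsilon$, so $\operatorname{var}X\le1$ by the Gaussian Poincaré inequality. By Chebyshev's inequality, with probability at least $3/4$,

$$X\ge\sqrt{\eta R-1}-2\ge\sqrt{\eta R}/2.$$

On this event, Theorem 1, result 2, gives the required bound for all small $\lambda$ and any signal. If there are no large values, the proof is complete.

*Step 3: The signal.* Let $D$ be the intersection of the $D_\lambda$, and $\tau_i$ the infimum of the $i$th thresholds, over the large values. Results 1 and 3 of Theorem 1 pass to this intersection. The sets are closed and nested, so $d(\varepsilon,D)$ is the supremum of the distances to them. Hence $Ed^2(\varepsilon,D)\le\eta R$. Let $g_0$ be the point of $D$ nearest to $\varepsilon$, and put $e=\varepsilon-g_0$.

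Call a thinned cell *weak* if some attached column has $\tau_i\le\tau_*$. Choose one such column for each weak cell. These $a_i$ are orthonormal, and

$$|\langle e,a_i\rangle|\ge(|\langle\varepsilon,a_i\rangle|-\tau_*)_+.$$

Each weak cell therefore contributes at least $\eta$ to $E\|e\|^2\le\eta R$. So at most $R$ cells are weak and, by (C.1), at least $R$ are not. Among the latter, let $\mathcal Q$ consist of the $r$ cells with the smallest values of $E\|\Pi_Qe\|^2$. The sum of these values is at most $r$, whence

$$\sum_{Q\in\mathcal Q}E\|\Pi_Qg_0\|^2\le2r(C_2+1).\tag{C.2}$$

The set $\mathcal Q$ is not random. Take $f=\alpha\sum_{Q\in\mathcal Q}f_Q$. By Lemma 1, $f\in\mathcal F_k$, and $\mu=A\theta$ satisfies $\|\mu\|^2\ge\alpha^2R/2$.

*Step 4: A point of the dead zone near $2\mu+\varepsilon$.* Call $Q\in\mathcal Q$ *good* if $\|\Pi_Qg_0\|\le\tau_*/2$, and *bad* otherwise. In each good cell we shrink $g_0$ slightly to make room for the signal:

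$$g=g_0+\sum_{Q\text{ good}}(2\alpha\mu_Q-\beta B_Qg_0).$$

We check the condition of Theorem 1, result 3. It is automatic when $\tau_i=\infty$. There are three other cases.

(a) The column is not attached to a good cell. If its level is at least $j_0$, it vanishes on the support of $g-g_0$. If its level is below $j_0$, it is orthogonal to every $\mu_Q$ and to the range of every $B_Q$. In both cases, $\langle g,a_i\rangle=\langle g_0,a_i\rangle$.

(b) The column is attached to a good cell $Q$ and has level below $j_1$. Then $a_i\in V_Q$ and $B_Qa_i=0$. By Lemma 1, result 3,

$$|\langle g,a_i\rangle|\le\tau_*/2+2\le\tau_*-2\Delta<\tau_i-2\Delta.$$

(c) The column is attached to a good cell $Q$ and has level at least $j_1$. Then $a_i-B_Qa_i$ is the projection of $a_i$ onto $U_Q\subset V_Q$. Its inner product with $g_0$ is thus at most $\tau_*/2$ in absolute value, and

$$|\langle g,a_i\rangle|\le(1-\beta)\tau_i+\beta\tau_*/2+2<\tau_i-\beta\tau_*/2+2\le\tau_i-2\Delta.$$

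Hence $g\in D$. The operator $B=\sum_{Q\text{ good}}B_Q$ is an orthogonal projection, and

$$2\mu+\varepsilon-g=(I-\beta B)e+\beta B\varepsilon+2\alpha\sum_{Q\text{ bad}}\mu_Q.$$

Each of the three terms has expected squared norm at most $\beta^2R$. For the first, use $\eta\le\beta^2$. For the second, $\|B\varepsilon\|$ is at most the norm of $\varepsilon$ on the fixed set $\bigcup_{Q\in\mathcal Q}S_Q$, which has at most $R$ points. For the third, (C.2) bounds the expected number of bad cells by $8r(C_2+1)/\tau_*^2$, and each contributes at most $8\alpha^2\sqrt s$.

Therefore $Ed^2(2\mu+\varepsilon,D)\le9\beta^2R$. By Markov's inequality, with probability at least $3/4$,

$$d^2(2\mu+\varepsilon,D)\le100\beta^2R=\alpha^2R/4.$$

For every large $\lambda$ we have $D\subset D_\lambda$. On this event, Theorem 1, result 2, then gives

$$\|A\hat\theta_\lambda-\mu\|^2\ge\alpha^2R/4\ge\eta R/4.$$

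Intersecting with the event in Step 2 completes the proof. ∎

## APPENDIX D: PROOF OF THEOREM 3

We begin with two standard inequalities. Put $\mu=A\theta$, $\hat\mu=A\hat\theta$, and

$$K=\{g:|\langle g,A_i\rangle|\le\lambda_i\text{ for all }i\}.$$

For every $g\in K$ and $\mu'=A\theta'$,

$$\|\hat\mu-\mu\|^2\le\|\mu'-\mu\|^2+\|\varepsilon-g\|^2+2G,\qquad G=\sum_i\{\lambda_i|\theta_i'|-\theta_i'\langle g,A_i\rangle\}.\tag{D.1}$$

Indeed, the optimality conditions give $Y-\hat\mu\in K$ and $\langle Y-\hat\mu,\hat\mu\rangle=\sum\lambda_i|\hat\theta_i|\ge\langle g,\hat\mu\rangle$. Thus $\langle Y-\hat\mu-g,\hat\mu-\mu'\rangle\ge-G$, and

$$2\langle\hat\mu-\mu,\hat\mu-\mu'\rangle\le\|\varepsilon-g\|^2+\|\hat\mu-\mu'\|^2+2G.$$

Expanding the left side gives (D.1).

Next, put $H(\tau)=-\log\Pr(|Z|\le\tau)$. For a subspace $U$ and positive numbers $\delta_i$, $i\in I$, let $K'=\{x\perp U:|\langle x,A_i\rangle|\le\delta_i,\ i\in I\}$. Then

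$$Ed^2(\varepsilon,K')\le\dim U+2\sum_{i\in I}H(\delta_i/\|A_i\|).\tag{D.2}$$

To see this, let $\gamma$ be the standard Gaussian measure on $U^\perp$. By Šidák (1967), the measure of an intersection of symmetric slabs is at least the product of their measures. So $-\log\gamma(K')\le\sum H(\delta_i/\|A_i\|)$. By Talagrand (1996), the squared quadratic Wasserstein distance from a probability measure to $\gamma$ is at most twice its relative entropy. Applied to $\gamma$ conditioned on $K'$, this gives $\int d^2(x,K')\,d\gamma\le-2\log\gamma(K')$. The component of $\varepsilon$ in $U$ contributes $\dim U$. This combination of Šidák's inequality with Gaussian concentration is familiar from discrepancy theory (Rothvoss 2017).

Finally, if $\|f\|_\infty\le1$, then (W1) gives

$$|\theta_i|\le\min(\sqrt{Ln_i},\sqrt N).\tag{D.3}$$

*Result 1.* Put $s=(n\ell/k)^{2/3}$, so that $\lambda_i=\sqrt{s/n_i}$. The thresholds $\tau_i=\lambda_i/\|A_i\|$ satisfy

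$$\tau_i^{-2}=s^{-1}\sum_{t\in T}u_i(t)^2\le n_i/s.$$

By (W1) and (W3), the sum of $\tau_i^{-2}$ over one level is at most $Cn/s$. Also, $H(\tau)\le C\min(\tau^{-1},\tau^{-2},\tau^{-4})$. The sum of $H(\tau_i)$ over level $j$ is therefore at most

$$C\min\Big\{\Big(\frac{2^jn}s\Big)^{1/2},\ \frac ns,\ \frac ns\cdot\frac N{2^js}\Big\}.$$

Use the first bound for $2^j\le n/s$, the third for $2^j\ge N/s$, and the second for the $O(\ell)$ levels in between. By (D.2), $Ed^2(\varepsilon,K)\le Cn\ell/s$.

Let $\theta'$ be the restriction of $\theta$ to a set $S$. By (D.3), $G\le2|S|\sqrt{Ls}$. Since $A$ has operator norm 1, (D.1) gives

$$E\|\hat\mu-\mu\|^2\le\sum_{i\notin S}\theta_i^2+Cn\ell/s+C|S|\sqrt s.$$

Take $S$ to be the support of $\theta$ for the first assertion, and $S=\{i:|\theta_i|>1\}$ for the second.

*Result 2.* Put $s=\max\{1,(m/k)^{2/3}\}$ and $\lambda=2\sqrt{2\log N}$. Let $b$ be the smallest power of 2 with $b\ge C_3s$, for a large constant $C_3$.

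Call a column *long* if $n_i\ge Jb$. Call a long column *heavy* if its arc, enlarged by $(J+1)Lb$ grid points on each side, contains more than $s$ missing points. An enlarged arc has at most $5Ln_i$ points, so there are at most $CJm/s$ heavy columns. Give them weight $\lambda/\sqrt N$, and give all other columns weight $\lambda$.

Let $S$ index the long columns that are not heavy and have $\theta_i\ne0$. We construct a vector $g^*$, supported on $T$, such that $\|g^*\|\le\lambda J\sqrt k$ and

$$\lambda(1-2N^{-2})\le\operatorname{sgn}(\theta_i)\langle g^*,w_i\rangle\le\lambda\quad(i\in S),\qquad|\langle g^*,w_i\rangle|\le\lambda_i/2\quad(i\notin S).\tag{D.4}$$

If $S$ is empty, take $g^*=0$. Otherwise, let $\Pi$ be the projection of $\mathbb R^N$ onto the span of the columns of width greater than $b$. By (W1)–(W3), its entries are at most $C/b$ in absolute value, and they vanish for points at least $Lb$ steps apart. Let $\chi$ denote multiplication by the indicator of the missing points, and define

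$$z_0=\sum_{i\in S}\operatorname{sgn}(\theta_i)w_i,\qquad z_{h+1}=\Pi\chi z_h,\qquad z=\sum_{h=0}^{J-1}(I-\chi)z_h.$$

Then $z$ is supported on $T$, $\|z\|\le J\sqrt k$, $\Pi z=z_0-z_J$, and $\|z_0\|_\infty\le Cb^{-1/2}$.

The support of $z_h$ lies within $hLb$ steps of the arcs indexed by $S$. For $h<J$, any arc of $2Lb$ points that meets this support lies in one of the corresponding enlarged arcs, so it contains at most $s$ missing points. Hence $\|z_{h+1}\|_\infty\le(Cs/b)\|z_h\|_\infty$. For large $C_3$,

$$\|z_h\|_\infty\le8^{-h}/(4\sqrt s),\qquad0\le h\le J.$$

If $n_i\le b$, then $w_i$ is orthogonal to every $z_h$, and

$$|\langle z,w_i\rangle|\le\sum_{h<J}|\langle\chi z_h,w_i\rangle|\le\sqrt s\sum_{h<J}\|z_h\|_\infty\le1/2.$$

If $n_i>b$, then $|\langle z-z_0,w_i\rangle|\le\|z_J\|\le N^{-2}$. Thus $g^*=\lambda z/(1+N^{-2})$ satisfies (D.4).

Apply (D.2) with $U=\operatorname{span}\{A_i:i\in S\}$ and $\delta_i=\lambda_i/2$. We have $H(\lambda/2)\le2/N$ and $H(N^{-1/2})\le CJ$, so

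$$Ed^2(\varepsilon,K')\le k+4+CJ^2m/s.$$

By (D.4), $g^*+K'\subset K$. For $g\in g^*+K'$ and $\theta'=\theta$, (D.3) and (D.4) bound each nonzero term of $G$ by $2\lambda$ for a long column and by $2\lambda\sqrt{LJb}$ for any other. Hence (D.1) gives

$$E\|\hat\mu-\mu\|^2\le CJ^3(k\sqrt s+m/s)\le CJ^3(k+k^{2/3}m^{1/3}).\qquad∎$$

## APPENDIX E: PROOF OF THEOREM 4

Put $\lambda=2\sqrt{2\log N}$, and extend vectors on $T$ by zero. For a dyadic interval $v$ with $|v|$ grid points and halves $v',v''$, write $g(v)=\sum_{t\in v}g(t)$. Then

$$\langle g,w_v\rangle=\{g(v')-g(v'')\}/\sqrt{|v|}.$$

The set $K$ consists of the vectors supported on $T$ with $g(v)=0$ for $|v|=s$ and $|\langle g,w_v\rangle|\le\lambda$ for $2\le|v|\le s$.

Let $\theta_i'=\theta_iI(|\theta_i|>1)$ and $\mu'=A\theta'$. Let $S$ be the set of penalized intervals in the support of $\theta'$. By linear programming duality, $\max_{g\in K}\langle g,\mu'\rangle$ is the least penalty of any representation of $\mu'$. Using that representation in (D.1), we obtain, for every maximizer $g$,

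$$\|\hat\mu-\mu\|^2\le\|\mu'-\mu\|^2+\|\varepsilon-g\|^2.\tag{E.1}$$

Let $g^*$ be a maximizer of least $\ell_1$ norm. We claim that $g^*(v')g^*(v'')\ge0$ whenever $2\le|v|\le s$ and $v$ contains no member of $S$.

Suppose not, and assume by symmetry that $|g^*(v')|\ge|g^*(v'')|$. Replace $g^*$ by zero on $v''$, and multiply it on $v'$ by $g^*(v)/g^*(v')\in[0,1)$. This preserves the sum over $v$, and hence every Haar coefficient whose interval is not contained in $v$. It increases no other coefficient in absolute value. The new vector is therefore a maximizer of smaller $\ell_1$ norm, a contradiction.

The sums over intervals of size $s$ vanish, so telescoping gives

$$\|g^*\|_1=\sum_{2\le|v|\le s}\{|g^*(v')|+|g^*(v'')|-|g^*(v)|\}.$$

By the claim, a term is zero unless $v$ contains a member of $S$. Every term is at most $|g^*(v')-g^*(v'')|\le\lambda\sqrt{|v|}$. Summing over the intervals that contain each member of $S$, we get $\|g^*\|_1\le4\lambda|S|\sqrt s$. It follows that

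$$\sum_v|\langle g^*,w_v\rangle|\le\|g^*\|_1\sum_{h\ge1}2^{-h/2}\le10\lambda|S|\sqrt s.$$

By Parseval's identity, $\|g^*\|^2\le10\lambda^2|S|\sqrt s$. Also, at most $20|S|\sqrt s$ columns have $|\langle g^*,w_v\rangle|>\lambda/2$.

Let $U$ be spanned by these columns of $A$, those indexed by $S$, and the $N/s$ unpenalized ones. Define $K'$ with $\delta_i=\lambda/2$ for the other columns. Every point of $g^*+K'$ is a maximizer, and (D.2) gives

$$Ed^2(\varepsilon,g^*+K')\le2\|g^*\|^2+2(\dim U+4)\le C(N/s+|S|\sqrt s\log N).$$

By (E.1) and the choice of $s$,

$$E\|\hat\mu-\mu\|^2\le\sum_{|\theta_i|\le1}\theta_i^2+CN^{1/3}(\log N)^{2/3}(1+|S|),$$

which implies (1.3). ∎

## REFERENCES

Antoniadis, A., and Fan, J. (2001), "Regularization of Wavelet Approximations" (with discussion), *Journal of the American Statistical Association*, 96, 939–967.

Bellec, P. C. (2018), "The Noise Barrier and the Large Signal Bias of the Lasso and Other Convex Estimators," arXiv:1804.01230.

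Candès, E. J., and Plan, Y. (2009), "Near-Ideal Model Selection by $\ell_1$ Minimization," *Annals of Statistics*, 37, 2145–2177.

Dalalyan, A. S., Hebiri, M., and Lederer, J. (2017), "On the Prediction Performance of the Lasso," *Bernoulli*, 23, 552–581.

Daubechies, I. (1992), *Ten Lectures on Wavelets*, Philadelphia: SIAM.

Donoho, D. L., and Johnstone, I. M. (1994), "Ideal Spatial Adaptation by Wavelet Shrinkage," *Biometrika*, 81, 425–455.

Fan, J., and Li, R. (2001), "Variable Selection via Nonconcave Penalized Likelihood and Its Oracle Properties," *Journal of the American Statistical Association*, 96, 1348–1360.

Gribonval, R., and Nikolova, M. (2020), "A Characterization of Proximity Operators," *Journal of Mathematical Imaging and Vision*, 62, 773–789.

Haris, A., Simon, N., and Shojaie, A. (2018), "Wavelet Regression and Additive Models for Irregularly Spaced Data," in *Advances in Neural Information Processing Systems 31*; arXiv:1903.04631.

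Mammen, E., and van de Geer, S. (1997), "Locally Adaptive Regression Splines," *Annals of Statistics*, 25, 387–413.

Rigollet, P., and Tsybakov, A. B. (2011), "Exponential Screening and Optimal Rates of Sparse Estimation," *Annals of Statistics*, 39, 731–771.

Rothvoss, T. (2017), "Constructive Discrepancy Minimization for Convex Sets," *SIAM Journal on Computing*, 46, 224–234.

Selesnick, I. W., and Bayram, I. (2016), "Enhanced Sparsity by Non-Separable Regularization," *IEEE Transactions on Signal Processing*, 64, 2298–2313.

She, Y. (2016), "On the Finite-Sample Analysis of $\Theta$-Estimators," *Electronic Journal of Statistics*, 10, 1874–1895.

Šidák, Z. (1967), "Rectangular Confidence Regions for the Means of Multivariate Normal Distributions," *Journal of the American Statistical Association*, 62, 626–633.

Talagrand, M. (1996), "Transportation Cost for Gaussian and Other Product Measures," *Geometric and Functional Analysis*, 6, 587–600.

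Zhang, C.-H., and Zhang, T. (2012), "A General Theory of Concave Regularization for High-Dimensional Sparse Estimation Problems," *Statistical Science*, 27, 576–593.

Zhang, Y., Wainwright, M. J., and Jordan, M. I. (2017), "Optimal Prediction for Sparse Linear Models? Lower Bounds for Coordinate-Separable M-Estimators," *Electronic Journal of Statistics*, 11, 752–799.
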